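# Inverse Reinforcement Learning for GP-UCB: Recovering a Nonparametric Reward from Query Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse bandit problem asks for the rewards of a learning demonstrator when only its actions are seen. Existing guarantees concern finitely many arms or parameters. We study an unknown reward *function* on the $d$-dimensional cube or torus, and a demonstrator that runs GP-UCB for $T$ rounds with a Matérn-type kernel of any smoothness $\nu>0$. The observer knows the kernel and the confidence multiplier $\beta$, sees the query locations in order, and sees no reward.

When the reward is drawn from the Gaussian process prior, a linear program recovers the suboptimality gap of every point with uniform error $O(\sqrt{\log\beta}/\beta)$, with any fixed confidence. This holds for every large constant $\beta\le T^{\nu/(2\nu+d)}$. It also holds for the usual schedule $\beta_t\propto\sqrt{\log t}$, with $\beta=\beta_T$. Whenever the multiplier is large enough for the usual confidence bands to be valid, no estimator improves on this error by more than a constant factor, *even if it is given all the rewards*.

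For a fixed reward of bounded RKHS norm, we prove the same upper bound for the periodic Matérn kernel and constant $\beta$. Under the standard tuning, with $\nu>d/2$, that bound is optimal to within $\sqrt{\log\beta}$.

## 1 Introduction

**Inverse Reinforcement Learning** (IRL) infers a reward function from behavior [Ng and Russell, 2000]. Its central obstacle is identifiability, since an optimal demonstrator shows which action is best and little else. A demonstrator that is still learning shows more. It abandons bad actions sooner than mediocre ones, so the timing of its choices carries numerical information about their rewards.

Guo et al. [2022] made this precise for Multi-Armed Bandits. They estimate the gap of an arm from the width of its confidence interval around the time it is dropped, and they prove a matching lower bound. Guha et al. [2024] moved to Linear Stochastic Bandits, where the rewards of different arms are linked. Given the optimal reward, they recover the parameter from the arms that Phased Elimination discards.

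Other work recovers a policy [Kong et al., 2026] or the demonstrator's changing beliefs [Hüyük et al., 2022, Petriconi et al., 2026]. Abdel Sadek et al. [2026] show that low regret alone does not determine the reward, so some knowledge of the learner is needed.

In many uses of linked arms, such as tuning an experiment or a machine learning system, no finite parameterization is available. The reward is only assumed to be smooth, and a standard algorithm is GP-UCB [Srinivas et al., 2010]. We ask how much of the reward function can be read from the list of points that GP-UCB tried. We know of no earlier guarantee for this problem. The inverse Bayesian optimization of Sandholtz et al. [2023] is a different task, in which rewards are observed and the acquisition rule is unknown.

Our answer is that, for uniform estimation of the gaps under the Gaussian process prior, the locations are as good as the rewards up to a constant factor.

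Two difficulties arise. First, the relevant dimension grows polynomially in $\beta$, so a finite-dimensional argument that loses a power of the dimension gives the wrong exponent. Second, a query only shows that its upper confidence bound reached the current maximum. That maximum is hidden, and it moves by far more than the accuracy we want. We remove it with a counting argument, which shows that every small ball is revisited during a constant fraction of its descent.

**Contributions** Section 2 sets up the problem. Section 3 describes how GP-UCB spreads its queries. It includes a confidence band of logarithmic width for a fixed reward under the periodic Matérn kernel, valid while the demonstrator is exploring. Section 4 defines our estimators and bounds their error, without knowledge of the optimal reward. Section 5 proves lower bounds that apply to every demonstrator and to observers who see the rewards. All proofs are in the appendices.

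## 2 Preliminary

### 2.1 Technical Terminology

The action set $\mathcal X$ is the cube $[0,1]^d$ or the torus $\mathbb T^d$. We use the maximum-coordinate distance $|x-y|$, with closed balls $\mathbb B(x,r)\subseteq\mathcal X$. We write $\operatorname{osc}g=\max g-\min g$.

**Assumption 1.** *The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the kernel $k$ is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm, where $s=\nu+d/2$ and $\nu>0$.*

This holds for Matérn kernels of smoothness $\nu$. Set
$$\kappa=\frac{\nu}{2\nu+d},\qquad h_t=t^{-1/(2\nu+d)},\qquad \tau_t=h_t^{\nu}=t^{-\kappa}.$$
These are the usual bandwidth and accuracy after $t$ samples, and they satisfy $t\,h_t^d=\tau_t^{-2}$. Constants $c,C>0$ depend only on $k$ and may change from line to line. Subscripts indicate any further dependence.

When $1/\ell$ is an integer, $\mathcal S_\ell$ denotes the continuous functions that are polynomials of degree at most $\lceil s\rceil$ in each coordinate on every cell of the grid of mesh $\ell$. We call them splines.

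### 2.2 Kernelized Stochastic Bandits

In round $t=1,\dots,T$, a demonstrator picks $x_t$ using its past observations and receives $y_t=f(x_t)+\varepsilon_t$. The gap function is $\Delta(x)=\max f-f(x)$. We consider two standard models.

- **Bayesian model.** The reward $f$ is a centered Gaussian process with covariance $k$, and the $\varepsilon_t$ are independent standard Gaussians.
- **Fixed-reward model.** Here $\mathcal X=\mathbb T^d$ and $k$ is the periodic Matérn kernel. In Fourier coefficients, $\|g\|_{\mathcal H}^2=\sum_\xi L(\xi)|g_\xi|^2$ with $L(\xi)=a_0(1+a_1\|\xi\|_2^2)^s$ and $a_0,a_1>0$. The reward satisfies $\|f\|_{\mathcal H}\le B$, and the noise is conditionally centered and $1$-subgaussian.

### 2.3 GP-UCB

Define $\|g\|_t^2=\|g\|_{\mathcal H}^2+\sum_{i<t}g(x_i)^2$, and let $k_t$ be the reproducing kernel of this norm. The posterior mean and standard deviation are
$$\mu_t(x)=\sum_{i<t}k_t(x,x_i)y_i,\qquad \sigma_t(x)=\sqrt{k_t(x,x)}=\sup_{\|g\|_t\le1}|g(x)|.$$
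The function $\sigma_t$ is nonincreasing in $t$ and depends only on the query locations. Put $S_t=\max_x\sigma_t(x)$, and let $N_t(x,r)$ count the rounds $i<t$ with $x_i\in\mathbb B(x,r)$.

> **Algorithm 1: GP-UCB**
>
> **Data:** kernel $k$, nondecreasing multipliers $\beta_t$.
>
> In round $t$, query any $x_t$, chosen from the past observations, such that
> $$\mu_t(x_t)+\beta_t\sigma_t(x_t)\ \ge\ \max_x\,[\mu_t(x)+\beta_t\sigma_t(x)]-\sigma_t(x_t).$$

The last term permits inexact maximization, for example over a fine finite action set. None of our results relies on reading rewards from the exact position of a maximizer.

### 2.4 Inverse Reinforcement Learning for Kernelized Bandits

The observer knows $k$ and $(\beta_t)$, and sees $x_1,\dots,x_T$. It outputs a function $\hat\Delta$ and incurs the error $\|\hat\Delta-\Delta\|_\infty$. If $\max f$ happens to be known, this is also the uniform error in estimating $f$.

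## 3 Properties of GP-UCB

We begin with two facts about arbitrary queries. The second is the usual information gain estimate [Vakili et al., 2021a], in a form without logarithms.

**Lemma 1. Arbitrary Queries** *For every sequence of queries:*

*(a) $\sigma_t(x)^{-2}\le Cr^{-2\nu}+N_t(x,r)$ for all $x$ and all $r\in(0,1]$. Moreover, $S_t\ge c\tau_t$.*

*(b) The Gram matrix $K$ of any $m$ points satisfies $\log\det(I+K)\le Cm^{1-2\kappa}$. For any $a>0$, at most $Ca^{-1/\kappa}$ rounds have $\sigma_t(x_t)\ge a$.*

Call round $t$ *exploratory* if $\sigma_t(x_t)\ge S_t/2$. GP-UCB has only exploratory rounds for as long as its bonus dominates the variation of its estimate. At an exploratory query, each earlier query nearby has removed a definite amount of uncertainty.

**Lemma 2. Nearby Queries Share Information** *There is $c_0>0$ with the following property. Suppose round $t$ is exploratory and $m$ of the queries from rounds $t_0,\dots,t-1$ lie in $\mathbb B(x_t,c_0h_t)$. Then*
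$$m\le C\tau_t^{-2}\qquad\text{and}\qquad \sigma_{t_0}(x_t)-\sigma_t(x_t)\ge c\,m\,\tau_t^3.$$

It follows that exploratory queries are evenly spread.

**Lemma 3. Even Exploration** *There are constants $A,R_0$ such that, whenever all rounds before $n$ are exploratory:*

*(a) $S_n\le C\tau_n$, and $N_n(x,h_n)\le C\tau_n^{-2}$ for all $x$.*

*(b) If $n\ge C$, every ball of radius $R_0h_n$ receives at least $c\tau_n^{-2}$ queries during the rounds $I_n=\{t:n/A\le t<n\}$.*

We also need the accuracy of the demonstrator's own estimate. In the Bayesian model this is classical [Srinivas et al., 2010].

**Lemma 4. Bayesian Estimation Error** *In the Bayesian model, for any demonstrator:*

*(a) With probability at least $1-\delta$, we have $|f(x)-\mu_t(x)|\le C\sqrt{\log(2t/\delta)}\,\sigma_t(x)$ for all $t$ and $x$.*

*(b) Given a history before round $t$ with $S_t\le a$, the conditional expectation of $\|f-\mu_t\|_\infty$ is at most $Ca\sqrt{\log(2+1/a)}$.*

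*(c) $\mathbb E\operatorname{dist}_\infty(f,\mathcal S_\ell)\le C\ell^\nu\sqrt{\log(e/\ell)}$.*

For a fixed reward, the standard band has the multiplier $B+\sqrt{\log\det(I+K)}$, apart from the confidence term [Abbasi-Yadkori, 2012, Chowdhury and Gopalan, 2017]. This is polynomially large and would spoil our rate. Vakili et al. [2021b] asked whether it can be reduced under adaptive sampling. We need, and prove, only the following special case.

**Lemma 5. Fixed-Reward Estimation Error** *In the fixed-reward model, take any demonstrator and any $n\ge2$. With probability at least $1-1/n$,*
$$\|f-\mu_t\|_\infty\le C\big(B+\sqrt{\log n}\big)\tau_t$$
*for every $t\le n$ such that all rounds before $t$ are exploratory.*

## 4 The Inverse Estimator

### 4.1 A Constant Multiplier

Let $\beta_t=\beta$. In round $t$ the demonstrator preferred $x_t$ to every point that it queried at another time. The observer can compute the bonuses, so each such preference is an approximate linear inequality for $f$. We look for the spline that violates these inequalities least, in the spirit of revealed preference theory [Afriat, 1967].

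> **Algorithm 2: Our Inverse Estimator**
>
> **Data:** $n\le T$, the queries $x_1,\dots,x_{n-1}$, and $\beta$.
>
> 1. Set $\ell=1/\lfloor 1/(Rh_n)\rfloor$, where $R$ is a large constant depending only on $k$.
> 2. Minimize $\eta$ over $g\in\mathcal S_\ell$ and $\eta\ge0$, subject to
> $$g(x_u)+\beta\sigma_t(x_u)\le g(x_t)+\beta\sigma_t(x_t)+\eta\qquad\text{for all }t,u\in I_n.\tag{1}$$
> 3. For a minimizer $\hat g$, **return** $\hat\Delta=\max\hat g-\hat g$.

This is a linear program with $O(\ell^{-d})$ variables and at most $n^2$ inequalities of the form (1).

To see why it works, note that $f(x_t)$ is roughly a hidden level minus $\beta\sigma_t(x_t)$. We cut time into blocks during which the level barely moves. Within a block, differences of rewards are determined. Chaining these differences from one block to the next would accumulate too much error. The next lemma lets us avoid chaining.

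**Lemma 6. Every Ball Is Revisited** *There is an integer constant $M$ with the following property. Let $n\ge C$, and suppose all rounds before $n$ are exploratory. Let $g_0$ and $g_1$ both satisfy (1) with some $\eta\ge\beta\tau_n^3$. Then $I_n$ can be cut into $J$ consecutive blocks such that:*

*(a) $g_1-g_0$ varies by at most $4\eta$ over the queries of any one block;*

*(b) every ball of radius $R_0h_n$ is queried in at least $J/M$ of the blocks.*

Among any $M+1$ such balls, two must share a block. The difference of two solutions therefore cannot take many well separated values, and by continuity it is almost constant. This gives a deterministic guarantee, which does not depend on how the demonstrator estimates its rewards.

**Theorem 1. Accuracy for Approximately Optimistic Demonstrators** *Under Assumption 1 there is a constant $C_0$ such that the following holds. Let $f$ be continuous, $n\ge C_0$ and $w\ge0$. Suppose that*
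$$f(x_t)+\beta\sigma_t(x_t)\ge\max_x\,[f(x)+\beta\sigma_t(x)]-w\tau_t\quad\text{for all }t<n,\tag{2}$$
*and that $\beta>0$ satisfies*
$$\beta\ge C_0\,(w+\operatorname{osc}f/\tau_n).\tag{3}$$
*Then Algorithm 2 satisfies*
$$\|\hat\Delta-\Delta\|_\infty\le C\big(w\tau_n+\beta\tau_n^3+\operatorname{dist}_\infty(f,\mathcal S_\ell)\big).$$

Condition (3) allows $n$ to be of order $\beta^{1/\kappa}$, so that $\tau_n$ is of order $1/\beta$.

**Theorem 2. Accuracy for GP-UCB** *Let the demonstrator run Algorithm 1 with a constant multiplier $\beta\le T^\kappa$.*

*(a) In the Bayesian model, fix $\delta\in(0,1)$, let $\beta\ge C_\delta$, and take $n=\lfloor c_\delta\beta^{1/\kappa}\rfloor$. With probability at least $1-\delta$,*
$$\|\hat\Delta-\Delta\|_\infty\le C_\delta\frac{\sqrt{\log\beta}}{\beta}.$$

*(b) In the fixed-reward model, let $\beta\ge C_B$ and take $n=\lfloor c_B\beta^{1/\kappa}\rfloor$. With probability at least $1-1/n$, the same bound holds with a constant $C_B$.*

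**Remark 1.** The proof is unchanged if the demonstrator uses an outdated mean $\mu_{t'}$ with $t/2\le t'\le t$, together with the current $\sigma_t$. This covers batch rules of the kind introduced by Desautels et al. [2014], even when the mean is refitted only $O(\log T)$ times.

### 4.2 A Growing Multiplier

Now let $\beta_t=b\sqrt{\log(t+1)}$, the order of growth used by Srinivas et al. [2010]. In late rounds the hidden level is close to $\max f$, so the bonus at a query estimates its gap. This is the continuous counterpart of the estimator of Guo et al. [2022]. The difficulty is that some regions may receive no late query. We prove that such regions are nearly optimal.

**Definition 1. Estimator for a Growing Multiplier** *Choose constants $A'$ and $R_1\ll R_2$, and set $\ell_j=1/\lfloor\beta_T^{1/\nu}/R_j\rfloor$ for $j=1,2$. Call round $t\le T$ late if $\beta_t\ge\beta_T/A'$. Form the following targets:*

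- *the value $\beta_t\sigma_t(x_t)$ at $x_t$, for each late round $t$;*
- *the value $0$ at the center of each cell of mesh $\ell_1$ that contains no late query.*

*Let $\hat\Delta\in\mathcal S_{\ell_2}$ minimize the largest absolute deviation from the targets.*

This is again a linear program.

**Theorem 3. Accuracy for the Usual Schedule** *In the Bayesian model, fix $\delta\in(0,1)$ and $b\ge b_\delta$. There are constants $A',R_1,R_2$ such that, for all sufficiently large $T$, the estimator of Definition 1 satisfies*
$$\|\hat\Delta-\Delta\|_\infty\le C_{\delta,b}\frac{\sqrt{\log\beta_T}}{\beta_T}$$
*with probability at least $1-\delta$.*

## 5 Information-Theoretic Lower Bound

The following bounds allow any demonstrator, and any estimator that sees both the queries and the rewards. For $\Delta_0>0$, let $N_{\rm bad}$ count the rounds $t\le T$ with $\Delta(x_t)\ge\Delta_0$.

**Theorem 4.** *(a) In the Bayesian model, for every $\delta\in(0,1)$ there are $\Delta_0,c_\delta>0$ such that, for all $n\ge C_\delta$,*
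$$\mathbb P\Big(N_{\rm bad}\le n\ \text{ and }\ \|\hat\Delta-\Delta\|_\infty\le c_\delta\,n^{-\kappa}\sqrt{\log n}\Big)\le\delta.$$

*(b) In the fixed-reward model with standard Gaussian noise, there are $\Delta_0>0$ and $f_0$ with $\|f_0\|_{\mathcal H}\le B$ such that the following holds for all $n\ge C_B$. If $\mathbb P_{f_0}(N_{\rm bad}\le n)\ge0.9$, then some $f$ with $\|f\|_{\mathcal H}\le B$ satisfies*
$$\mathbb P_f\big(\|\hat\Delta-\Delta\|_\infty\ge c_Bn^{-\kappa}\big)\ge1/3.$$

Cumulative regret $\mathcal R$ implies $N_{\rm bad}\le\mathcal R/\Delta_0$. Theorem 4 is thus a nonparametric version of the tradeoff between regret and estimation in Guo et al. [2022]. Part (b) uses the bump construction familiar from Scarlett et al. [2017].

With valid confidence bands, GP-UCB has $N_{\rm bad}=O(\beta_T^{1/\kappa})$. This gives the matching bounds.

**Corollary 1. Rewards Would Not Improve the Bayesian Rate** *Let the demonstrator run Algorithm 1, and let the estimator see the rewards.*

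*(a) In the Bayesian model, suppose $\beta_t\ge b_\delta\sqrt{\log(t+1)}$ for all $t\le T$, and $\beta_T\ge C_\delta$. With probability at least $1-\delta$, the error is at least $c_\delta\sqrt{\log\beta_T}/\beta_T$.*

*(b) In the fixed-reward model with standard Gaussian noise, suppose the multiplier is a constant $\beta\ge C_BT^{1/2-\kappa}$. For some $f$ with $\|f\|_{\mathcal H}\le B$, the error is at least $c_B/\beta$ with probability at least $1/3$.*

For large $T$, the upper and lower bounds combine as follows.

| Model and multiplier | Upper bound, queries only | Lower bound, rewards also seen |
|---|---|---|
| Bayesian, $\beta_t=b\sqrt{\log(t+1)}$ with $b\ge b_\delta$ | $\sqrt{\log\log T/\log T}$ | same order |
| Bayesian, $\beta=T^\alpha$ with $0<\alpha\le\kappa$ | $T^{-\alpha}\sqrt{\log T}$ | same order |
| Fixed reward, $\beta=C_BT^{d/(4\nu+2d)}$, $\nu>d/2$ | $T^{-d/(4\nu+2d)}\sqrt{\log T}$ | $T^{-d/(4\nu+2d)}$ |

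These results concern the uniform error. They do not show that the observer matches the demonstrator's finer accuracy near the optimum. We also leave open the squared exponential kernel, and the fixed-reward model on a domain with boundary or with a growing multiplier.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $\kappa,\ h_t,\ \tau_t$ | $\nu/(2\nu+d)$, $\ t^{-1/(2\nu+d)}$, $\ t^{-\kappa}$ |
| $\mu_t,\ \sigma_t,\ S_t$ | posterior mean, standard deviation, and largest standard deviation before round $t$ |
| $N_t(x,r)$ | number of queries in $\mathbb B(x,r)$ before round $t$ |
| $\mathcal S_\ell,\ \Pi_\ell$ | splines of mesh $\ell$, and interpolation onto them |
| $I_n$ | the rounds $n/A\le t<n$ |

## B Technical Lemmas

We use the following standard facts.

**(T1) Polynomial approximation** [Dupont and Scott, 1980]. On a cube $Q$ of side $\ell\le1$, let $\Pi_Qg$ be the tensor Lagrange interpolant of degree $\lceil s\rceil$ at equally spaced nodes. Then
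$$\|g-\Pi_Qg\|_{L^\infty(Q)}\le C\ell^\nu\|g\|_{\mathcal H},\qquad \|\Pi_Qg\|_{L^\infty(Q)}\le C\|g\|_{L^\infty(Q)}.$$
On a grid these interpolants join into a spline $\Pi_\ell g\in\mathcal S_\ell$.

**(T2) Markov's inequality.** A polynomial of that degree on $Q$ is Lipschitz with constant $C/\ell$ times its oscillation on $Q$. Hence every $g\in\mathcal S_\ell$ is Lipschitz with constant $C\operatorname{osc}(g)/\ell$. Together with (T1), this shows that if $\|g\|_{\mathcal H}\le1$ and $x,y\in Q$, then
$$|g(x)-g(y)|\le C\Big(\ell^\nu+\|g\|_{L^\infty(Q)}\frac{|x-y|}{\ell}\Big).\tag{4}$$

**(T3) Bumps.** For all $x$ and $r\le1$, rescaling a smooth bump gives $\psi:\mathcal X\to[0,1]$ supported in $\mathbb B(x,r)$, with $\psi(x)=1$ and $\|\psi\|_{\mathcal H}^2\le Cr^{-2\nu}$.

**(T4) Gaussian suprema** (Dudley's bound and the Borell–TIS inequality; see Adler and Taylor [2007]). Let $\alpha=\min(\nu,1)/2$. Suppose a centered Gaussian process $Z$ on $\mathcal X$ has variance at most $v^2$ and $\|Z(x)-Z(y)\|_{L^2}\le\Lambda|x-y|^\alpha$. Then
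$$\mathbb E\|Z\|_\infty\le Cv\sqrt{\log(2+\Lambda/v)},\qquad \mathbb P\big(\|Z\|_\infty>\mathbb E\|Z\|_\infty+vu\big)\le e^{-u^2/2}.$$

**(T5) Self-normalized bound** [Abbasi-Yadkori, 2012, Whitehouse et al., 2023]. Fix a Borel set $Q\subseteq\mathcal X$, and let $K_{Q,t}$ be the Gram matrix of the queries in $Q$ before round $t$. For conditionally $1$-subgaussian noise, with probability at least $1-\delta$, all $t$ and all $g\in\mathcal H$ satisfy
$$\Big|\sum_{i<t,\ x_i\in Q}\varepsilon_ig(x_i)\Big|\le\|g\|_t\sqrt{\log\det(I+K_{Q,t})+2\log(1/\delta)}.$$

For $f\in\mathcal H$, the reproducing property also gives
$$\mu_t(x)-f(x)=\sum_{i<t}\varepsilon_ik_t(x,x_i)-\langle f,k_t(x,\cdot)\rangle_{\mathcal H}.\tag{5}$$
Since $\|k_t(x,\cdot)\|_t=\sigma_t(x)$, the last term is at most $\|f\|_{\mathcal H}\sigma_t(x)$ in absolute value.

## C GP-UCB Properties

### C.1 Proof of Lemma 1

*Proof.* (a) The bump in (T3) has $\|\psi\|_t^2\le Cr^{-2\nu}+N_t(x,r)$, which gives the first claim. The average of $N_t(x,h_t)$ over $x$ is at most $t(2h_t)^d=2^d\tau_t^{-2}$. Applying the first claim at a point where the count is at most its average gives $S_t\ge c\tau_t$.

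(b) Let $E:\mathcal H\to\mathbb R^m$ evaluate at the $m$ points, so that $K=EE^*$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$. The operator $E\Pi_\ell$ has rank at most $D=\dim\mathcal S_\ell\asymp\ell^{-d}$. By (T1), the squared Hilbert–Schmidt norm of $E-E\Pi_\ell$ is at most $Cm\ell^{2\nu}$. Therefore
$$\sum_{j>D}\lambda_j\le Cm\ell^{2\nu}.\tag{6}$$
In particular, $\lambda_{2D}\le Cm\ell^{2\nu+d}$. Varying $\ell$, and using $\lambda_1\le Cm$ for small indices, gives $\lambda_j\le Cmj^{-2s/d}$ for all $j$. Hence
$$\log\det(I+K)\le\int_0^\infty\log(1+Cmu^{-2s/d})\,du\le Cm^{d/(2s)}=Cm^{1-2\kappa}.$$

Now suppose $m\ge1$ rounds have $\sigma_t(x_t)\ge a$, so that $a\le S_1\le C$. Deleting all other rounds only increases the posterior variances. The chain rule for determinants then gives $m\log(1+a^2)\le Cm^{1-2\kappa}$, and so $m\le Ca^{-1/\kappa}$. □

### C.2 Proof of Lemma 2

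*Proof.* Put $\sigma=\sigma_t(x_t)$ and $g=k_t(x_t,\cdot)/\sigma$. Then $\|g\|_t=1$, $g(x_t)=\sigma$, and $\|g\|_\infty\le S_t\le2\sigma$. Lemma 1(a) gives $\sigma\ge c\tau_t$.

Apply (4) on a cube of side $\gamma h_t$, with $c_0\le\gamma\le1$. For $y\in\mathbb B(x_t,c_0h_t)$ it gives
$$|g(y)-\sigma|\le C\sigma(\gamma^\nu+c_0/\gamma).$$
Choosing $\gamma$ and then $c_0$ small makes this at most $\sigma/2$. Thus $g\ge\sigma/2$ at each of the $m$ queries, and
$$0<\|g\|_{t_0}^2\le1-m\sigma^2/4.$$
This gives $m\le4/\sigma^2\le C\tau_t^{-2}$. It also gives
$$\sigma_{t_0}(x_t)\ge\frac{g(x_t)}{\|g\|_{t_0}}\ge\sigma+\frac{m\sigma^3}{8}.\qquad\square$$

### C.3 Proof of Lemma 3

*Proof.* (a) Every $t<n$ has $\sigma_t(x_t)\ge S_n/2$. Lemma 1(b) gives $n-1\le CS_n^{-1/\kappa}$, so $S_n\le C\tau_n$.

Take a set of diameter at most $c_0h_n$, and apply Lemma 2 with $t_0=1$ to the last query in it before round $n$. The set contains at most $C\tau_n^{-2}$ queries. A bounded number of such sets cover $\mathbb B(x,h_n)$.

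(b) By part (a) and Lemma 1(a),
$$N_n(x,R_0h_n)\ge(c-CR_0^{-2\nu})\tau_n^{-2}.$$
Fix $R_0$ so that the right side is at least $2c_1\tau_n^{-2}$ for some $c_1>0$.

Let $t_1=\lceil n/A\rceil$, which is at most $2n/A$ when $n\ge A$. For large $A$ we have $R_0h_n\le h_{t_1}$. Part (a) at time $t_1$ then bounds the number of queries in the ball before $t_1$ by $C(2/A)^{2\kappa}\tau_n^{-2}$. This is at most $c_1\tau_n^{-2}$ for large $A$. The remaining queries belong to $I_n$. □

### C.4 Proof of Lemma 4

*Proof.* Given the history before round $t$, the process $f-\mu_t$ is centered Gaussian with covariance $k_t$. Its increments have $L^2$ norm at most
$$\sup_{\|g\|_{\mathcal H}\le1}|g(x)-g(y)|\le C|x-y|^\alpha,$$
by Sobolev embedding. Part (b) follows from (T4).

Lemma 1(a) with $r=1$ gives $\sigma_t\ge c/\sqrt t$. So $(f-\mu_t)/\sigma_t$ satisfies (T4) with $v=1$ and $\Lambda=C\sqrt t$. A union bound with failure probabilities $\delta/(2t^2)$ proves (a).

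For (c), the standard deviation of a finite linear combination of values of $f$ equals the norm of that functional on $\mathcal H$. By (T1) and (T2), the process $f-\Pi_\ell f$ satisfies (T4) with $v=C\ell^\nu$ and $\Lambda=C/\ell$. □

### C.5 Proof of Lemma 5

We bound the noise separately in each cell of side about $h_t$. We then show that the posterior covariance decays fast enough for these bounds to be summed. The decay is proved with commutators, a classical approach to the decay of inverses [Jaffard, 1990].

*Proof.* For each $t\le n$, partition the torus into cells of mesh $1/\lceil1/h_t\rceil$. Apply (T5) to each of these cells and to the whole torus. A union bound makes all the inequalities hold with probability at least $1-1/n$, with $\log(1/\delta)\le C\log n$. We work on this event.

Fix $t\le n$ such that all earlier rounds are exploratory, and write $h=h_t$ and $\tau=\tau_t$. If $t$ is bounded by a constant, (5) and (T5) already give the claim. So assume that $h$ is small. We extend all norms to complex functions.

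**Step 1: localization.** Define
$$[v]_\ell^2=\sum_\xi(\ell^{-2}+\|\xi\|_2^2)^s|v_\xi|^2\asymp\|v\|_{\mathcal H}^2+\ell^{-2s}\|v\|_{L^2}^2.$$
For each cell $Q$ of a grid of mesh comparable to $\ell$, let $\psi_Q$ be supported in the concentric cube of three times the side. Suppose its derivatives of each order $j\le\lceil s\rceil$ are bounded by $C\ell^{-j}$. Then
$$\sum_Q[\psi_Qv]_\ell^2\le C[v]_\ell^2.$$
For integer exponents in place of $s$, this follows from the Leibniz rule and bounded overlap. The general case follows by Hilbert space interpolation between the exponents $0$ and $\lceil s\rceil$. Bounded overlap also controls the sum over queries, so
$$\sum_Q\|\psi_Qv\|_t^2\le C\big(\|v\|_t^2+\ell^{-2s}\|v\|_{L^2}^2\big).\tag{7}$$

**Step 2: the queries control the $L^2$ norm.** Take a mesh $\ell\asymp\rho h$, where $\rho$ is a large constant, and cutoffs $\psi_Q$ equal to one on $Q$. By Lemma 3(a), $\sup_Q|v|\le C\tau\|\psi_Qv\|_t$. With (7), this gives
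$$\|v\|_{L^2}^2\le C\ell^d\tau^2\sum_Q\|\psi_Qv\|_t^2\le C\rho^dh^{2s}\|v\|_t^2+C\rho^{-2\nu}\|v\|_{L^2}^2.$$
For large $\rho$ the last term can be absorbed. Hence
$$[v]_h\le C\|v\|_t,\tag{8}$$
and at mesh comparable to $h$ the right side of (7) is at most $C\|v\|_t^2$.

**Step 3: decay of the covariance.** Fix $x$ and put $g=k_t(x,\cdot)$. The operator
$$Vv=Lv+\sum_{i<t}v(x_i)\delta_{x_i},$$
where $L$ is the Fourier multiplier $L(\xi)$, is an isometry from $(\mathcal H,\|\cdot\|_t)$ onto its dual. It satisfies $Vg=\delta_x$.

For a coordinate $l$, let $W=W_l$ be multiplication by the function
$$y\mapsto\big(e^{2\pi\mathrm i(y_l-x_l)}-1\big)/h.$$
Then $W\delta_x=0$, and $W$ commutes with the sum over queries in $V$. Write $\operatorname{ad}(F)=WF-FW$. For $j\ge1$,
$$0=W^jVg=VW^jg+\sum_{p=1}^j\binom jp\operatorname{ad}^p(L)\,W^{j-p}g.\tag{9}$$

In Fourier coordinates, $\operatorname{ad}^p(L)$ is a shift by $p$ steps followed by multiplication by $h^{-p}$ times a $p$-th finite difference of $L(\xi)$, up to a phase. For $p\le d<2s$, this multiplier is bounded by
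$$Ch^{-p}(1+\|\xi\|_2)^{2s-p}\le C(h^{-2}+\|\xi\|_2^2)^s.$$
By (8), $\operatorname{ad}^p(L)$ therefore has norm at most $C$ from $(\mathcal H,\|\cdot\|_t)$ to its dual. Induction on $j$ in (9) gives
$$\|W_l^dg\|_t\le C\|g\|_t\le C\tau.\tag{10}$$

Return to the partition of mesh $1/\lceil1/h\rceil$, with cutoffs $\chi_Q$ as in Step 1 that equal one on $Q$. Let $\rho_Qh$ be the distance from $x$ to the center of $Q$.

There are boundedly many cells with $\rho_Q\le10$, and each has $\|\chi_Qg\|_t\le C\tau$. For any other cell, some coordinate $l$ has $|W_l|\asymp\rho_Q$ on the support of $\chi_Q$. The function $\psi_Q=\chi_Q(\rho_Q/W_l)^d$ satisfies the conditions of Step 1, and
$$\chi_Qg=\rho_Q^{-d}\,\psi_QW_l^dg.$$
The sum of $\rho_Q^{-2d}$ over these cells is bounded. Group them by $l$, and apply Cauchy–Schwarz, (7), (8) and (10). We obtain
$$\sum_Q\|\chi_Qg\|_t\le C\tau.\tag{11}$$

**Step 4: summing the noise.** Each cell contains at most $C\tau^{-2}$ queries, by Lemma 3(a). Repeat the argument for (6) with $\Pi_Q$, whose rank is bounded. Apart from boundedly many eigenvalues, each at most $Cn$, the eigenvalues of $K_{Q,t}$ sum to at most $C\tau^{-2}h^{2\nu}=C$. Thus $\log\det(I+K_{Q,t})\le C\log n$.

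Since $\chi_Qg=g$ on $Q$, (T5) and (11) give
$$\Big|\sum_{i<t}\varepsilon_ig(x_i)\Big|\le C\sqrt{\log n}\sum_Q\|\chi_Qg\|_t\le C\tau\sqrt{\log n}.$$
This holds for every $x$. Combining it with (5) and $S_t\le C\tau$ proves the lemma. □

## D Inverse Estimator Properties

### D.1 Proof of Lemma 6

*Proof.* Write $h=h_n$ and $\tau=\tau_n$. For $j=0,1$, define the level
$$U_t^j=\max_{u\in I_n}\,[g_j(x_u)+\beta\sigma_t(x_u)].$$
It is nonincreasing in $t$. By Lemma 3(a), its total decrease over $I_n$ is at most $C\beta\tau$. By (1),
$$U_t^j-\eta\le g_j(x_t)+\beta\sigma_t(x_t)\le U_t^j\qquad(t\in I_n).\tag{12}$$

Start a new block whenever $\lfloor U_t^0/\eta\rfloor$ or $\lfloor U_t^1/\eta\rfloor$ changes. Each level varies by at most $\eta$ on a block, and
$$J\le C(1+\beta\tau/\eta).\tag{13}$$
By (12), $(g_1-g_0)(x_t)$ is within $\eta$ of $U_t^1-U_t^0$. This proves (a).

For (b), let $t$ belong to a block that starts at $t_0$. Then
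$$g_0(x_t)+\beta\sigma_t(x_t)\ge U_t^0-\eta\ge U_{t_0}^0-2\eta\ge g_0(x_t)+\beta\sigma_{t_0}(x_t)-2\eta.$$
So $\sigma_{t_0}(x_t)-\sigma_t(x_t)\le2\eta/\beta$. By Lemma 2, at most $C\eta/(\beta\tau^3)$ earlier queries of the block lie within $c_0h$ of $x_t$.

Cover a ball of radius $R_0h$ by boundedly many sets of diameter $c_0h$, and apply this bound to the block's last query in each set. Since $\eta\ge\beta\tau^3$, one block places at most $C\eta/(\beta\tau^3)$ queries in the ball.

By Lemma 3(b), the ball receives at least $c\tau^{-2}$ queries during $I_n$. It is therefore queried in at least $\max(1,c\beta\tau/\eta)$ blocks. By (13), this is at least $J/M$ for a constant $M$. □

### D.2 Proof of Theorem 1

*Proof.* For $t<n$, conditions (2) and (3) and Lemma 1(a) give
$$\beta\big(S_t-\sigma_t(x_t)\big)\le\operatorname{osc}f+w\tau_t\le\beta\tau_t/C_0\le\beta S_t/2,\tag{14}$$
provided $C_0$ is large. Thus every round before $n$ is exploratory.

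Let $g_0\in\mathcal S_\ell$ be a best uniform approximation to $f$, and set
$$\eta=A^\kappa w\tau_n+2\|f-g_0\|_\infty+\beta\tau_n^3.$$
By (2), $g_0$ satisfies (1) with this $\eta$. By optimality, so does $\hat g$. Apply Lemma 6 to these two functions, and put $e=\hat g-g_0\in\mathcal S_\ell$.

Since $\mathcal X$ is connected, there are points $z_0,\dots,z_M$ with
$$e(z_i)=\min e+\frac iM\operatorname{osc}e.$$
Each of the $M+1$ balls $\mathbb B(z_i,R_0h_n)$ is queried in at least $J/M$ of the $J$ blocks. So two of them are queried in the same block. Lemma 6(a), (T2) and $\ell\ge Rh_n$ give
$$\frac{\operatorname{osc}e}{M}\le4\eta+2R_0h_n\cdot\frac{C\operatorname{osc}e}{Rh_n}.$$
The constants $M$, $R_0$ and $C$ here do not depend on $R$. Choose $R\ge4CMR_0$, and take $C_0$ large enough that $Rh_n\le1$. Then $\operatorname{osc}e\le8M\eta$.

Finally, $\max\hat g-\max f$ lies between the minimum and the maximum of $\hat g-f$. Hence
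$$\|\hat\Delta-\Delta\|_\infty\le\operatorname{osc}(\hat g-f)\le(8M+1)\eta.\qquad\square$$

### D.3 Proof of Theorem 2

*Proof.* In the Bayesian model, choose $\Lambda=\Lambda_\delta$ so that $\operatorname{osc}f\le\Lambda$ with probability at least $1-\delta/3$. In the fixed-reward model, take $\Lambda=CB$. In the rest of the proof, constants may depend on $\delta$ or $B$.

Choose the constant in $n=\lfloor c\beta^{1/\kappa}\rfloor$ so that $c\le1$ and $C_0\Lambda/\tau_n\le\beta/2$. Then $n\le T$ and $\tau_n\asymp1/\beta$.

Use Lemmas 3(a) and 4(a,c) in the Bayesian model, and Lemma 5 and (T1) in the fixed-reward model. With the stated probability, we have $\operatorname{osc}f\le\Lambda$,
$$\operatorname{dist}_\infty(f,\mathcal S_\ell)\le C\tau_n\sqrt{\log n},$$
and $\|\mu_t-f\|_\infty\le C\tau_t\sqrt{\log n}$ for every $t\le n$ whose earlier rounds are all exploratory.

At such a round, Algorithm 1 satisfies the inequality in (2) with slack at most
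$$2\|\mu_t-f\|_\infty+S_t\le w\tau_t,\qquad w=C\sqrt{\log n}.$$
For large $\beta$, condition (3) holds with this $w$. So (14) shows that round $t$ is itself exploratory. By induction, (2) holds for all $t<n$.

Theorem 1 now applies. Since $\beta\tau_n^3=O(\beta^{-2})$, its bound is $O(\sqrt{\log\beta}/\beta)$. □

### D.4 Proof of Theorem 3

*Proof.* Put $\tau=1/\beta_T$ and $w=\sqrt{\log\beta_T}$. Constants may depend on $\delta$ and $b$, and $T$ is large. Let $U_t=\max_x[\mu_t(x)+\beta_t\sigma_t(x)]$.

Choose $b_\delta$ so that $\beta_t\ge2$. By Lemma 4, after enlarging $b_\delta$, the following hold with probability at least $1-\delta/2$:

- $|f-\mu_t|\le\beta_t\sigma_t/2$ everywhere, for all $t$;
- $\operatorname{osc}f\le\Lambda$, for a constant $\Lambda$ depending only on $k$ and $\delta$;
- $\operatorname{dist}_\infty(f,\mathcal S_{\ell_j})\le Cw\tau$ for $j=1,2$.

On this event, for all $t$ and $x$,
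$$f(x)+\tfrac12\beta_t\sigma_t(x)\le U_t\le f(x_t)+2\beta_t\sigma_t(x_t).\tag{15}$$

**Step 1: late bonuses estimate gaps.** By Lemma 1(b), any $m=\lceil C\tau^{-2/\kappa}\rceil$ consecutive rounds contain a round $u$ with $\sigma_u(x_u)\le\tau^2$. At such a round, (15) gives
$$U_u\le\max f+2\tau,\qquad S_u\le C/\beta_u.\tag{16}$$

The first late round is at least $(T+1)^{1/A'^2}-1$, whereas $m$ is polylogarithmic in $T$. Let $t_1$ be the deterministic round $m$ steps before the first late round. Applying (16) in the $m$ rounds preceding $t_1$ gives $S_{t_1}\le C_1\tau$ for a constant $C_1$.

Let $\mathcal F_t$ be the history before round $t$, and define
$$Y=\mathbf 1\{S_{t_1}\le C_1\tau\}\,\|f-\mu_{t_1}\|_\infty.$$
Lemma 4(b) gives $\mathbb EY\le Cw\tau$. For $t\ge t_1$ we have $\mu_t=\mathbb E[f\mid\mathcal F_t]$, so on $\{S_{t_1}\le C_1\tau\}$,
$$\|\mu_t-f\|_\infty\le Y+\mathbb E[Y\mid\mathcal F_t].$$
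By Markov's and Doob's inequalities, outside a further event of probability $\delta/2$ this is at most $Cw\tau$ for all $t\ge t_1$.

For a late round $t$, choose $u\in[t-m,t]$ satisfying (16). Then $u\ge t_1$ and $\beta_t-\beta_u\le1$. Since $\sigma_t\le\sigma_u$,
$$\max f\le U_t\le U_u+\|\mu_t-\mu_u\|_\infty+S_t\le\max f+Cw\tau.\tag{17}$$
Also, $\mu_t(x_t)+\beta_t\sigma_t(x_t)$ is within $S_t$ of $U_t$. Therefore
$$|\beta_t\sigma_t(x_t)-\Delta(x_t)|\le Cw\tau\qquad\text{for every late }t.\tag{18}$$

**Step 2: cells without late queries are nearly optimal.** Let $Q$ be such a cell of mesh $\ell_1$, and put $a=\max_Q\Delta\le\Lambda$. Suppose $a\ge C'w\tau$, where the constant $C'$ is chosen after all the others. We derive a contradiction.

On $Q$, the function $\Delta$ is within $Cw\tau$ of a polynomial. By (T2), there is a subcube $Q'$ of side $c_1\ell_1$ on which $a/2\le\Delta\le a$. Here $c_1$ depends only on $k$. Let $z$ be the center of $Q'$, and set $r=(K_1a\tau)^{1/\nu}$.

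We will choose large constants $K_1$, $K_2$ and $A'$ depending only on $k$. After that, we take $R_1$ large enough that the cube of side $K_2r$ centered at $z$ lies in $Q'$.

By (15) and (17) at time $T$, we have $\sigma_T(z)\le4a\tau$. For large $K_1$, Lemma 1(a) then gives
$$N_T(z,r)\ge\tfrac1{32}(a\tau)^{-2}.\tag{19}$$

Let $t<T$ be the last round with $x_t\in\mathbb B(z,r)$. It is not late. Put $\sigma=\sigma_t(x_t)$ and $v=U_t-f(x_t)$, so that $v\ge a/2$. By (15),
$$\sigma\ge\frac{v}{2\beta_t}\ge\frac{A'a\tau}{4},\qquad \sigma_t(x)\le\frac{2(v+a/2)}{\beta_t}\le8\sigma\quad(x\in Q').$$
The function $g=k_t(x_t,\cdot)/\sigma$ therefore has $\|g\|_t=1$, $g(x_t)=\sigma$, and $|g|\le8\sigma$ on $Q'$.

Apply (4) on the cube of side $K_2r$. The oscillation of $g$ on $\mathbb B(z,r)$ is at most
$$C\sigma\big(K_1K_2^\nu/A'+1/K_2\big).$$
This is at most $\sigma/2$ once $K_2$ and then $A'$ are large. Thus $g\ge\sigma/2$ on the ball, and $\|g\|_t=1$ implies
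$$N_T(z,r)\le1+4/\sigma^2\le1+64(A'a\tau)^{-2}.$$
For $A'\ge100$ and large $T$, this contradicts (19). Hence $\Delta\le C'w\tau$ on $Q$.

**Step 3: fitting.** By (18) and Step 2, every target is within $Cw\tau$ of the true gap. Let $g_0\in\mathcal S_{\ell_2}$ be within $Cw\tau$ of $\Delta$. Since $\hat\Delta$ fits the targets at least as well as $g_0$, the spline $e=\hat\Delta-g_0$ has $|e|\le Cw\tau$ at every target location.

Every cell of mesh $\ell_1$ contains such a location. We finish with the norming-set argument of Jetter et al. [1999]. By (T2),
$$\|e\|_\infty\le Cw\tau+C_2(\ell_1/\ell_2)\|e\|_\infty,$$
where $C_2$ depends only on $k$. Taking $R_2/R_1$ large absorbs the last term and proves the theorem. □

## E Proof of Theorem 4 and Corollary 1

Write $h=h_n$ and $\tau=\tau_n$.

### E.1 Proof of Theorem 4(a)

*Proof.* Almost surely, $f$ is continuous and nonconstant. So there are $\Delta_0,\ell_0>0$ such that, with probability at least $1-\delta/2$, we have $\Delta\ge\Delta_0$ on some cube of side $\ell_0$.

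Fix a regular grid of disjoint balls of radius $h$. For large $n$, that cube contains at least $2m$ of them, where $m\asymp_\delta h^{-d}$ is deterministic. If also $N_{\rm bad}\le n$, at least $m$ of these balls contain at most $n/m\le C_\delta\tau^{-2}$ queries each.

Let $\mathcal D$ be the event that $m$ balls of the grid satisfy this bound on their counts. It is determined by the queries. Condition on all queries and rewards, and on any independent randomness of the demonstrator and estimator. Suppose $\mathcal D$ holds, and let $z_1,\dots,z_m$ be the centers.

Given also $f(z_1),\dots,f(z_{j-1})$, the value $f(z_j)$ is Gaussian with standard deviation
$$\sup\{|g(z_j)|:\ \|g\|_{T+1}\le1,\ g(z_1)=\dots=g(z_{j-1})=0\}.$$
The bump (T3) at $z_j$ shows that this is at least $c'\tau$, where $c'$ depends on $\delta$.

An error of at most $r$ forces
$$\big|f(z_j)-f(z_1)+\hat\Delta(z_j)-\hat\Delta(z_1)\big|\le2r\qquad(j=2,\dots,m).$$
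Each condition confines $f(z_j)$ to an interval of length $4r$ determined by the earlier values. Their joint conditional probability is therefore at most
$$\Big(1-\mathbb P\big(|Z|>2r/(c'\tau)\big)\Big)^{m-1},\qquad Z\sim N(0,1).$$
Here $\log m\asymp\log n$. For $r=c_\delta\tau\sqrt{\log n}$ with $c_\delta$ small, the Gaussian tail is at least $m^{-1/2}$. The joint probability is then at most $\delta/2$ for large $n$. □

### E.2 Proof of Theorem 4(b)

*Proof.* Fix a nonconstant $f_0$ with $\|f_0\|_{\mathcal H}\le B/2$, and a cube on which its gap is at least some $\Delta_0>0$. Place $m\asymp_B h^{-d}$ disjoint balls of radius $h$ in the cube, and let $N^{(j)}$ count the queries in ball $j$. Then
$$\sum_j\mathbb E_{f_0}\big[N^{(j)}\mathbf 1\{N_{\rm bad}\le n\}\big]\le n.$$
By Markov's inequality, some ball has $\mathbb P_{f_0}(N^{(j)}>10n/m)\le0.2$.

Let $\psi$ be the bump (T3) for this ball, and put $f_1=f_0-\gamma\tau\psi$. For a small constant $\gamma=\gamma_B$, we have $\|f_1\|_{\mathcal H}\le B$. The two rewards have the same maximum, so their gap functions differ by $\gamma\tau$ at the center of the ball.

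Stop the experiment just before it observes a reward that would raise the count in this ball above $10n/m$. By the chain rule, the Kullback–Leibler divergence between the two stopped experiments is at most
$$\frac{10n}{m}\cdot\frac{\gamma^2\tau^2}{2}\le C_B\gamma^2.$$
For small $\gamma$, Pinsker's inequality bounds their total variation distance by $0.1$. Stopping occurs with probability at most $0.2$ under $f_0$, so the full experiments are at distance at most $0.3$.

No estimate has error below $\gamma\tau/2$ for both rewards. Under one of them, the error is therefore at least $\gamma\tau/2$ with probability at least $0.35$. □

### E.3 Proof of Corollary 1

*Proof.* Suppose $|f-\mu_t|\le\beta_t\sigma_t$ everywhere for all $t\le T$. Then Algorithm 1 gives
$$\Delta(x_t)\le(2\beta_T+1)\sigma_t(x_t).$$
By Lemma 1(b), $N_{\rm bad}\le C\big((2\beta_T+1)/\Delta_0\big)^{1/\kappa}$.

In case (a), this band holds with probability at least $1-\delta/2$ by Lemma 4(a). In case (b), it holds with probability at least $0.9$ by (5), (T5) and Lemma 1(b). Apply Theorem 4 with $n$ a large constant multiple of $\beta_T^{1/\kappa}$, using confidence parameter $\delta/2$ in case (a). □
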